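\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\Tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\renewcommand{\d}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Total variation bounds for the Ginibre point process]{Sharp total variation bounds for truncations of the Ginibre point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In simulations, the Ginibre point process is replaced by the $N$ eigenvalues of a complex Gaussian matrix, possibly conditioned to lie in the disc of radius $\sqrt N$. We compare both processes with the Ginibre process on the centred disc of radius $\sqrt N-s$. For $s$ between a large absolute constant and $N^{1/6}$, the total variation distance is, up to absolute constant factors,
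$\min\{1,N^{1/4}s^{-3/2}\sqrt{\log s}\,e^{-\kappa s^2}\}$,
where $\kappa=1$ with the conditioning and $\kappa=2$ without it. This gives a necessary and sufficient condition on the radius for convergence in total variation. For the conditioned process, we also find an exact equivalent of the distance when the radius is bounded below and is $o(\sqrt N)$.
\end{abstract}

\maketitle

\section{Introduction}

The Ginibre point process $\mu$ is the limit of the eigenvalue process $\mu^N$ of an $N\times N$ matrix with independent standard complex Gaussian entries \cite{Gi}. It is stationary and determinantal, and serves as a model for repulsive point patterns in the plane. Since it has infinitely many points, it is simulated through finite approximations. Besides the truncated process $\mu^N$, Decreusefond, Flint and Vergne \cite{DFV} proposed the process $\tilde\mu^N$ obtained by conditioning the $N$ eigenvalues to lie in the disc of radius $\sqrt N$. Their main theorem states that its kernel converges locally uniformly to the Ginibre kernel, so that $\tilde\mu^N\to\mu$ weakly. It gives no rate, and it does not say how much of a sample can be used. Some of it must be discarded, because a different process appears near the boundary \cite{AKM}.

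Suppose that we keep the points in the disc of radius $R=\sqrt N-s$. The closest earlier results that we know are due to Decreusefond and Moroz \cite{DM}. They couple the Bernoulli variables which underlie a determinantal process \cite{HKPV}, and bound a transport distance, which dominates the total variation distance, by the $\ell^1$ distance between the spectra. For $\mu^N$ and $0<s<R$ they obtain the bound $\sqrt{2/\pi}\,Re^{-s^2}$ \cite[Theorem 14]{DM}. Baraud's Hellinger bounds \cite{Ba} also go through the Bernoulli variables. Lavancier and Rubak \cite{LR} point out the lack of a clear rule for choosing $N$, and suggest one based on the intensity. Hole probabilities of the Palm measures of $\mu^N$ and $\mu$ are compared in the bulk in \cite{Mo}.

We determine the order of the total variation distance. Put $\kappa=1$ for $\tilde\mu^N$ and $\kappa=2$ for $\mu^N$. Theorem~\ref{thm:main} states that for $s_0\le s\le N^{1/6}$, with $s_0$ an absolute constant, the distance to $\mu$ on the disc of radius $\sqrt N-s$ is comparable to
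\[
\min\Big\{1,\ N^{1/4}\,\frac{\sqrt{\log s}}{s^{3/2}}\,e^{-\kappa s^2}\Big\}.
\]
It follows that, for margins $0\le s<\sqrt N$, the distance tends to zero if and only if
\[
\kappa s^2-\tfrac14\log N+\tfrac34\log\log N-\tfrac12\log\log\log N\longrightarrow+\infty .
\]
By contrast, the $\ell^1$ distance between the spectra is small only if $\kappa s^2\ge(\frac12-o(1))\log N$. There is even a range of $s$ in which the Bernoulli sequences are asymptotically singular while the point processes are asymptotically indistinguishable. The upper bound must therefore use the fact that the points reveal little about these variables. We turn this into an interpolation problem for entire functions on a Ginibre configuration. The factor $\sqrt{\log s}$ comes from close pairs of points near the boundary of the window, and counting such pairs gives the matching lower bound. The constants in the theorem are not explicit, and we do not identify a limiting profile inside the transition.

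Section~\ref{sec:notations} collects the known results that we use. Section~\ref{sec:comparison} proves an inequality for two determinantal processes with the same eigenfunctions. In Section~\ref{sec:ginibre} we estimate the truncated kernels, solve the interpolation problem and prove the main theorem. We finish with the exact rate of convergence on a fixed disc, which is the setting of \cite{DFV}.

\section{Notation and known results}
\label{sec:notations}

The letters $c,C$ denote positive absolute constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We write $\B(z,r)$ for the closed disc of centre $z$ and radius $r$, $\B_r=\B(0,r)$, and $\ell$ for the Lebesgue measure on $\C$. For an operator $A$, $\|A\|_2$ is the Hilbert--Schmidt norm and $\|A\|_4=\|A^*A\|_2^{1/2}=\|AA^*\|_2^{1/2}$ is the Schatten norm of order $4$.

\subsection{Point processes}

A configuration $\xi$ is a locally finite subset of $\C$. If $\mu$ is the law of $\xi$, then $\mu_R$ is the law of $\xi\cap\B_R$ and $\rho_n$ is the $n$-th correlation function with respect to $\ell$. We write $\E^x$ and $\E^{x,y}$ for the Palm expectations, the points $x,y$ being included in the configuration. Thus Campbell's formula reads
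\[
\E\sum_{x\ne y\in\xi}f(x,y,\xi)=\iint\rho_2(x,y)\,\E^{x,y}f(x,y,\xi)\,\d\ell(x)\d\ell(y),
\]
and under $\E^{x,y}$ the other points have correlation functions $\rho_{j+2}(x,y,\cdot)/\rho_2(x,y)$.

For two laws with densities $f,g$ with respect to a common measure, we set $\dTV=\frac12\int|f-g|$ and $\dH^2=\int(\sqrt f-\sqrt g)^2$. One has $\dTV\le\dH\le\sqrt2$.

\subsection{Determinantal processes}

A locally trace-class operator $0\le T\le I$ defines a determinantal process $\mu_T$, with $\rho_n=\det(T(x_i,x_j))_{i,j\le n}$. By Fischer's inequality, $\rho_{n+n'}(\mathbf x,\mathbf x')\le\rho_n(\mathbf x)\rho_{n'}(\mathbf x')$. We use the following facts.

\begin{prop}\label{prop:known}
Let $T,T'$ be operators as above.
\begin{enumerate}[(i)]
\item \cite{HKPV,ST} Let $T$ be trace-class, with eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\varphi_k$. Then $\mu_T$ is obtained by keeping each $\varphi_k$ independently with probability $\lambda_k$ and drawing the process associated with the projection onto those kept. Its number of points is the number of functions kept. If all $\lambda_k<1$, its Janossy densities are
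\[
\prod_k(1-\lambda_k)\ \det\Big(\sum_k\frac{\lambda_k}{1-\lambda_k}\varphi_k(x_i)\overline{\varphi_k(x_j)}\Big)_{i,j\le n}.
\]
\item \cite{Go,Ly} If $T'\le T$, there is a coupling of $\xi'\sim\mu_{T'}$ and $\xi\sim\mu_T$ with $\xi'\subset\xi$. This applies to the reduced Palm measures of $\mu_T$, which are determinantal with operators bounded by $T$ \cite{ST}.
\item \cite{Ly} Under $\mu_T$, increasing functions of the restrictions of $\xi$ to disjoint sets are negatively associated.
\end{enumerate}
\end{prop}

\noindent
For negatively associated centred variables $Z_j$, we have $\E(\sum Z_j)^2\le\sum\E Z_j^2$, as well as Rosenthal's inequality \cite{Sh}:
\begin{equation}\label{eq:rosenthal}
\E\Big(\sum_j Z_j\Big)^4\le C\Big(\sum_j\E Z_j^2\Big)^2+C\sum_j\E Z_j^4 .
\end{equation}

\section{Comparison of determinantal processes}
\label{sec:comparison}

Let $T$ be trace-class with eigenvalues $\lambda_k\in[0,1)$ and orthonormal eigenfunctions $\varphi_k$. Let $(w_k)$ be a bounded sequence in $[-1,\infty)$ and $W=\diag(w_k)$. Denote by $T^w$ the operator with the same eigenfunctions and with eigenvalues $\lambda_k^w$ given by
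\[
\frac{\lambda_k^w}{1-\lambda_k^w}=(1+w_k)\frac{\lambda_k}{1-\lambda_k}.
\]
For a finite configuration $\xi$, let $\Pi=\Pi_\xi$ be the orthogonal projection of $\ell^2$ onto the span of the vectors
\[
\psi(x)=\Big(\sqrt{\lambda_k/(1-\lambda_k)}\ \overline{\varphi_k(x)}\Big)_{k\ge0},\qquad x\in\xi .
\]
The next bound rests on an exact formula for the variance of $\Tr(W\Pi)$. Identities of a similar kind for determinantal random projections are known as mean projection theorems, see \cite{KL}.

\begin{prop}\label{prop:hellinger}
With $\xi\sim\mu_T$, we have $\dH(\mu_T,\mu_{T^w})^2\le 11\,\E\|\Pi W\Pi\|_2^2$.
\end{prop}

\begin{proof}
Let $\Psi$ be the matrix with columns $\psi(x)$, $x\in\xi$. By Proposition~\ref{prop:known}(i), $\mu_{T^w}$ is absolutely continuous with respect to $\mu_T$, with density
\[
L=\frac{\det(\Psi^*(I+W)\Psi)}{\det(\Psi^*\Psi)\prod_k(1+w_k\lambda_k)}
=\frac{\det(I+\Pi W\Pi)}{\prod_k(1+w_k\lambda_k)} .
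\]
Replacing $w$ by $tw$ gives $\E\det(I+t\Pi W\Pi)=\prod_k(1+tw_k\lambda_k)$ for $0\le t\le1$. Both sides are entire in $t$, since $|\xi|$ has all exponential moments. Put
\[
X=\Tr(\Pi W\Pi)-\sum_kw_k\lambda_k,\qquad Y=\|\Pi W\Pi\|_2^2 .
\]
Comparing the coefficients of $t$ and $t^2$, we get
\[
\E X=0,\qquad \E X^2=\E Y-\sum_kw_k^2\lambda_k^2\le\E Y .
\]
The event $G=\{Y\le1/4\}$ satisfies $\PP(G^c)\le4\E Y$. On $G$, every eigenvalue $u$ of $\Pi W\Pi$ has $|u|\le1/2$, so that $\log(1+u)\ge u-u^2$. Hence $\log L\ge X-Y$ and $1-\sqrt L\le(Y-X)/2$ on $G$. Moreover $-\E[X1_G]=\E[X1_{G^c}]\le2\E Y$ by the Cauchy--Schwarz inequality. Therefore
\[
\dH^2=2\E(1-\sqrt L)\le2\PP(G^c)+\E[(Y-X)1_G]\le11\,\E Y.\qedhere
\]
\end{proof}

\section{Approximation of the Ginibre point process}
\label{sec:ginibre}

\subsection{Definitions and first properties}

Let $\phi_k(z)=z^ke^{-|z|^2/2}/\sqrt{\pi k!}$. These functions are orthonormal on $\C$ and orthogonal on every centred disc or annulus. The Ginibre process $\mu$ has kernel $K(x,y)=\sum_{k\ge0}\phi_k(x)\overline{\phi_k(y)}$, and the kernel of $\mu^N$ is the same sum over $k<N$. Put $p_k(r)=e^{-r^2}r^{2k}/k!=\pi|\phi_k(r)|^2$ and
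\[
\lambda_k(r)=\int_{\B_r}|\phi_k|^2\d\ell=\sum_{j>k}p_j(r),\qquad q_k=1-\lambda_k(\sqrt N).
\]
A Poisson law with integer mean $N$ has median $N$, so $q_{N-1}\le1/2\le q_N$. The process $\tilde\mu^N$ of \cite{DFV} has kernel $\sum_{k<N}(1-q_k)^{-1}\phi_k(x)\overline{\phi_k(y)}$ on $\B_{\sqrt N}$.

Let $0<s<\sqrt N$, $R=\sqrt N-s$ and $\lambda_k=\lambda_k(R)$. We treat both approximations together, by setting
\[
\nu=\tilde\mu^N_R\quad\text{if }\kappa=1,\qquad\nu=\mu^N_R\quad\text{if }\kappa=2 .
\]
The kernel of $\nu$ on $\B_R$ is $\sum_k(1+a_k)\phi_k(x)\overline{\phi_k(y)}$, and the pair $(\mu_R,\nu)$ has the form $(\mu_T,\mu_{T^w})$ with $\varphi_k=\phi_k/\sqrt{\lambda_k}$. Here $a_k=w_k=-1$ for $k\ge N$. For $k<N$, we have $a_k=w_k=0$ if $\kappa=2$, and
\[
a_k=\frac{q_k}{1-q_k},\qquad w_k=\frac{q_k}{1-\lambda_k-q_k}\qquad\text{if }\kappa=1 .
\]

From now on $\rho_n$ denotes the correlation functions of $\mu$. The determinant is monotone on nonnegative matrices and $|a_k|\le1$, so those of $\nu$ are at most $2^n\rho_n$. With $V(\mathbf z)=\prod_{i<j}(z_j-z_i)$, we have the classical bound
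\begin{equation}\label{eq:vandermonde}
\rho_n(\mathbf z)\le\gamma_n|V(\mathbf z)|^2,\qquad\gamma_n=\prod_{k=0}^{n-1}\frac1{\pi k!}.
\end{equation}
Indeed, for $Z=\diag(z_i)$ the Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that
\[
\rho_n(\mathbf z)=\gamma_n|V(\mathbf z)|^2\int_{U(n)}e^{\Tr(ZUZ^*U^*)-\Tr(ZZ^*)}\,\d U,
\]
where $\d U$ is the Haar probability measure, and the integrand has modulus at most $1$.

\subsection{The truncated kernels}

Until the end of the proof of Theorem~\ref{thm:main}, we assume that
\begin{equation}\label{eq:range}
s_0\le s\le N^{1/6},
\end{equation}
where $s_0$ is a sufficiently large absolute constant. In particular $s^3\le\sqrt N\le2R$. We set
\[
\varepsilon=\frac{e^{-\kappa s^2}}s,\qquad v=\frac{R\log s}s,\qquad R_+=R+\frac2s,\qquad k_0=R^2+\frac{Rs}4<N .
\]
Let $d_k=q_k1_{\{k\ge k_0\}}$ if $\kappa=1$ and $d_k=1_{\{k\ge N\}}$ if $\kappa=2$. The next proposition says that the intensity of $\nu$ is wrong by about $\varepsilon$ in a boundary layer of width $1/s$.

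\begin{prop}\label{prop:poisson}
Under \eqref{eq:range}, the following estimates hold.
\begin{enumerate}[(i)]
\item For $k\ge k_0$, we have $|a_k|\le2d_k$, $|w_k|\le6(1-\lambda_k)d_k$, and
\[
p_k(r)\le p_k(R_+)e^{-s(R_+-r)/3},\qquad0\le r\le R_+ .
\]
\item We have $\max_{k<k_0}|a_k|\le C\varepsilon e^{-s}$ and $\sum_{k<k_0}w_k^2\le C\varepsilon^2R/s$.
\item For $|r-R|\le2/s$,
\[
\sum_kd_kp_k(r)\le C\varepsilon,\quad\max_kd_kp_k(r)\le\frac{C\varepsilon s}R,\quad(-1)^{\kappa+1}\sum_ka_kp_k(r)\ge c\varepsilon .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) Chebyshev's inequality gives $\lambda_k\le16/s^2\le1/4$ for $k\ge k_0$. Together with $q_{N-1}\le1/2\le q_N$, this proves the first two bounds. For the third one, $(\log p_k)'(r)=2(k/r-r)\ge2(k_0-R_+^2)/R_+\ge s/3$.

(ii) Only $\kappa=1$ needs a proof. The ratio $p_j(\sqrt N)/p_j(R)=e^{R^2-N}(N/R^2)^j$ increases with $j$, and
\[
R^2-N+2k_0\log(1+s/R)\le-\frac32s^2+\frac{2s^3}{3R}.
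\]
Thus $q_k/(1-\lambda_k)\le Ce^{-3s^2/2}(R^2/N)^{k_0-k}\le1/2$ for $k<k_0$. It follows that
\[
0\le a_k\le w_k\le C\varepsilon e^{-s}(1-s/\sqrt N)^{k_0-k},
\]
and it remains to sum a geometric series.

(iii) Put $t=\sqrt N-r$ and $\theta=r/\sqrt N=1-t/\sqrt N$. Note that $|t^2-s^2|\le5$. By Stirling's formula and \eqref{eq:range},
\[
p_N(r)\asymp N^{-1/2}e^{N(1-\theta^2+2\log\theta)}\asymp N^{-1/2}e^{-2s^2}.
\]
For $k\ge N$, the ratio $p_{k+1}(r)/p_k(r)=r^2/(k+1)$ is at most $\theta$. It is at least $1-3t/\sqrt N$ when $k\le N+\sqrt N/t$. Hence $\sum_{k\ge N}p_k(r)\asymp e^{-2s^2}/s$, which settles the case $\kappa=2$.

For $\kappa=1$, let $(\tilde p_j)$ be the Poisson law with mean $r\sqrt N$. Then
\begin{equation}\label{eq:tilt}
p_j(\sqrt N)\,p_k(r)=e^{-t^2}\theta^{k-j}\,\tilde p_j\tilde p_k .
\end{equation}
By the local limit theorem, $\max_j\tilde p_j\le C/\sqrt N$, and $\sum_j\tilde p_j\tilde p_{j+n}\ge c/\sqrt N$ for $0\le n\le\sqrt N$. Summing \eqref{eq:tilt} over $j\le k$, and then over $k$, gives
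\[
q_kp_k(r)\le\frac{Ce^{-s^2}}{s\sqrt N},\qquad
\sum_kq_kp_k(r)=e^{-t^2}\sum_{n\ge0}\theta^n\sum_j\tilde p_j\tilde p_{j+n}\asymp\frac{e^{-s^2}}s .
\]
Finally, $\sum_ka_kp_k(r)\ge\sum_kq_kp_k(r)-2\sum_{k\ge N}p_k(r)\ge c\varepsilon$.
\end{proof}

For $\zeta\in\C$ and a real number $\alpha$, define
\[
\|F\|_{\zeta,\alpha}^2=\frac1\pi\int|F(z)|^2e^{-|z|^2}(1+|z-\zeta|)^{2\alpha}\,\d\ell(z).
\]
The entire functions with $\|F\|_{0,0}<\infty$ form the Bargmann--Fock space $\F$. We identify it with $\ell^2$ through the orthonormal basis $z^k/\sqrt{k!}$. The unit vectors $\e_\zeta(z)=e^{z\bar\zeta-|\zeta|^2/2}$ satisfy $\langle f,\e_\zeta\rangle=f(\zeta)e^{-|\zeta|^2/2}$. Let
\[
D=\diag(d_k),\qquad g(z)=e^{-s(R-|z|)/8},\qquad\omega(z)=(1+|z|/s)^{-1}.
\]

\begin{prop}\label{prop:kernel}
Under \eqref{eq:range}, for $\zeta,\zeta'\in\B_{R_+}$,
\[
|\langle D\e_\zeta,\e_{\zeta'}\rangle|\le C\varepsilon\,g(\zeta)g(\zeta')\,\omega(\zeta-\zeta').
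\]
\end{prop}

\begin{proof}
The inner product equals $\sum_kc_ke^{ik\vartheta}$, where $c_k=d_k\sqrt{p_k(|\zeta|)p_k(|\zeta'|)}$ and $\vartheta=\arg\zeta'-\arg\zeta$. Partial sums of a log-concave sequence are log-concave. Hence $(c_k)$ is log-concave and supported on an interval, so it is unimodal. Summation by parts gives $|1-e^{i\vartheta}|\,|\sum_kc_ke^{ik\vartheta}|\le2\max_kc_k$. With $h=2R_+-|\zeta|-|\zeta'|$, parts (i) and (iii) of Proposition~\ref{prop:poisson} now yield
\[
|\langle D\e_\zeta,\e_{\zeta'}\rangle|\le C\varepsilon\,e^{-sh/6}\min\Big\{1,\frac s{R|1-e^{i\vartheta}|}\Big\}.
\]
We conclude by noting that $|\zeta-\zeta'|\le R_+|1-e^{i\vartheta}|+h$ and $(1+h)e^{-sh/6}\le Ce^{-sh/8}$.
\end{proof}

\subsection{Interpolation on the Ginibre process in a disc}

We first construct localized entire functions which vanish on the configuration. For a finite set $\eta$, let
\[
\Theta_{\zeta,\alpha}(\eta)=\inf\big\{\|F\|_{\zeta,\alpha}:\ F\text{ entire},\ F(\zeta)=e^{|\zeta|^2/2},\ F=0\text{ on }\eta\big\}.
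\]
This is large when $\eta$ has points close to $\zeta$, so we allow a few exceptions. Fix $m=40$ and put
\[
A^{(j)}_\zeta(\eta)=\min_{Z\subset\eta,\ |Z|\le j}\Theta_{\zeta,m+6}(\eta\setminus Z).
\]
This is an increasing function of $\eta$.

We need one elementary inequality. If $\Omega$ is the complement of the union of $l$ discs of radius $1/(4l)$, then every entire function $F$ satisfies
\begin{equation}\label{eq:holes}
\|F\|_{\zeta,\alpha}\le C_\alpha\|F1_\Omega\|_{\zeta,\alpha}.
\end{equation}
To see this, fix $z$. The radii $t\in(0,1)$ for which the circle of centre $z$ and radius $t$ lies in $\Omega$ form a set of measure at least $1/2$. The mean value inequality for $u\mapsto F(z+u)e^{-u\bar z}$ on these circles gives
\[
|F(z)|^2e^{-|z|^2}\le C\int_{\Omega\cap\B(z,1)}|F(u)|^2e^{-|u|^2}\d\ell(u).
\]
Multiplying by the weight and integrating in $z$ proves \eqref{eq:holes}.

The next proof uses Goldman's coupling \cite{Go}, and the description of Ginibre Palm measures by characteristic polynomials which is exploited in \cite{OS}.

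\begin{prop}\label{prop:peak}
For $\xi\sim\mu$, every $R>0$ and every $\zeta\in\C$,
\[
\E\big[A^{(m)}_\zeta(\xi\cap\B_R)^m\big]\le C\big(1+(R-|\zeta|)_+\big)^C .
\]
\end{prop}

\begin{proof}
By the stationarity of $\mu$ and the map $F\mapsto F(z+\zeta)e^{-z\bar\zeta-|\zeta|^2/2}$, we may replace $\zeta$ by $0$ and $\B_R$ by $B=\B_R-\zeta$. The disc $B$ is disjoint from an open half-plane $\mathbb H$ at distance $h=(R-|\zeta|)_+$ from the origin.

Let $M>m$. By Proposition~\ref{prop:known}(ii), we can couple $\xi^M\sim\mu^M$ with a process $\eta\subset\xi^M$ whose kernel is $\sum_{m\le k<M}\phi_k(x)\overline{\phi_k(y)}$. Then $|\xi^M\setminus\eta|=m$. We claim that $P(z)=\prod_{y\in\eta}(1-z/y)$ satisfies
\begin{equation}\label{eq:charpoly}
\E|P(z)|^{2m}\le e^{m|z|^2},\qquad z\in\C .
\end{equation}
The density of $\eta$ is proportional to $|V(\mathbf y)|^2\prod_i|y_i|^{2m}e^{-|y_i|^2}$. So the left side of \eqref{eq:charpoly} is $Q(z)/Q(0)$, where
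\[
Q(z)=\int_{\C^{M-m}}|V(\mathbf y)|^2\prod_i|y_i-z|^{2m}e^{-|y_i|^2}\,\d\ell(y_i).
\]
Let $\rho^M_m$ be the $m$-th correlation function of $\mu^M$. Up to a factor independent of $z$, $e^{-m|z|^2}Q(z)$ is the limit of $\rho^M_m(\mathbf z)/|V(\mathbf z)|^2$ as $z_1,\dots,z_m\to z$. Now $\rho^m_m\le\rho^M_m\le\rho_m$, so \eqref{eq:vandermonde} gives
\[
\gamma_me^{-\sum|z_i|^2}\le\rho^M_m(\mathbf z)/|V(\mathbf z)|^2\le\gamma_m .
\]
The limit is therefore largest at $z=0$, which proves \eqref{eq:charpoly}. By Jensen's inequality, $\E\|P\|_{0,-2}^{2m}\le C$.

We gain decay by removing zeros of $P$ which lie outside $B$. Let $l=m+8$, and let $\varrho$ be the smallest $r\ge1$ such that $\xi^M$ has at least $m+l$ points in $\mathbb H\cap\B_r$. If $\varrho<\infty$, choose distinct points $y_1,\dots,y_l$ of $\eta\cap\mathbb H\cap\B_\varrho$ and put $F(z)=P(z)/\prod_i(1-z/y_i)$. Then $F(0)=1$ and $F$ vanishes on $\eta\cap B$. Outside the discs $\B(y_i,1/(4l))$, we have $|z-y_i|\ge c(1+|z|)/\varrho$, and so $|F(z)|\le C\varrho^{2l}(1+|z|)^{-l}|P(z)|$. By \eqref{eq:holes},
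\[
A^{(m)}_0(\xi^M\cap B)\le\|F\|_{0,m+6}\le C\varrho^{2l}\|P\|_{0,-2}.
\]
Hence, for every $r<\infty$,
\[
\E\big[A^{(m)}_0(\xi^M\cap B)^m1_{\{\varrho\le r\}}\big]\le C\,\E\big[\varrho^{4lm}1_{\{\varrho\le r\}}\big]^{1/2}.
\]
Both integrands depend only on the configuration in a bounded set, and the one on the right is bounded. On bounded sets $\mu^M\to\mu$ in total variation, by Proposition~\ref{prop:known}(i). Letting $M\to\infty$, we obtain the same inequality for $\xi\sim\mu$.

For $r\ge2h$, the set $\mathbb H\cap\B_r$ contains an open disc of radius $r/4$. Under $\mu$, the number of points in this disc is a sum of independent Bernoulli variables, and has mean $r^2/16$. Thus $\PP(\varrho>r)\le Ce^{-cr^2}$ for $r\ge 2h$, and $\E\varrho^{4lm}\le C(1+h)^C$. Letting $r\to\infty$ completes the proof.
\end{proof}

We now bound the quantity in Proposition~\ref{prop:hellinger}. As is usual for interpolation in $\F$ (see \cite{BO}), we cut off a function and correct the result. The correction is given by a weighted Cauchy formula in the style of \cite{BA}.

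\begin{prop}\label{prop:upper}
Under \eqref{eq:range}, for $\xi\sim\mu_R$, we have $\E\|\Pi W\Pi\|_2^2\le C\varepsilon^2v$.
\end{prop}

\begin{proof}
\emph{Step 1: reduction to interpolation.}
Let $S$ be any bounded operator on $\F$ such that $Sf=f$ on $\xi$ for all $f$. Put $\Gamma=\diag(1-\lambda_k)$. Since $\langle\Gamma^{1/2}f,\psi(x)\rangle=\pi^{-1/2}e^{-|x|^2/2}f(x)$, we have $\Pi\Gamma^{1/2}=\Pi\Gamma^{1/2}S$. Split $W=W_0+W_1$ according to whether $k<k_0$ or $k\ge k_0$. We have $\|\Pi W_1\Pi\|_2^2=\sum_{j,k\ge k_0}w_jw_k|\Pi_{jk}|^2$, so Proposition~\ref{prop:poisson}(i) gives
\[
\|\Pi W_1\Pi\|_2\le6\|\Pi\Gamma D\Pi\|_2=6\|\Pi\Gamma^{1/2}SD^{1/2}\|_4^2\le6\|SD^{1/2}\|_4^2 .
\]
Also $\|W_0\|_2^2\le C\varepsilon^2R/s$ by Proposition~\ref{prop:poisson}(ii). It is thus enough to construct $S$ with $\E\|SD^{1/2}\|_4^4\le C\varepsilon^2v$.

\emph{Step 2: construction of $S$.}
If $\xi$ is empty, take $S=0$. Otherwise let $\chi(\zeta)=\min\{1,(2-s\dist(\zeta,\xi))_+\}$. This Lipschitz function is supported in $\B_{R_+}$. Moreover $|\bar\partial\chi|\le s$, and $\bar\partial\chi$ vanishes outside the compact set
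\[
\Lambda=\{\zeta:\ 1/s\le\dist(\zeta,\xi)\le2/s\}.
\]
For $\zeta\in\Lambda$, let $F_\zeta$ attain $\Theta_{\zeta,4}(\xi)$. It minimizes a Hilbert norm under finitely many independent linear constraints, so it is unique and depends continuously on $\zeta$. The function
\[
G_\zeta(z)=\frac{\e_\zeta(z)-F_\zeta(z)}{z-\zeta}
\]
is entire. Define $S=S_0+S_1$ by
\[
S_0f=\frac1\pi\int\chi(\zeta)\langle f,\e_\zeta\rangle\,\e_\zeta\,\d\ell(\zeta),\qquad
S_1f=\frac1\pi\int_\Lambda\bar\partial\chi(\zeta)\langle f,\e_\zeta\rangle\,G_\zeta\,\d\ell(\zeta).
\]
For $x\in\xi$ we have $F_\zeta(x)=0$, and the Cauchy--Pompeiu formula gives
\[
Sf(x)=\frac1\pi\int\frac{\bar\partial_\zeta\big(\chi(\zeta)f(\zeta)e^{(x-\zeta)\bar\zeta}\big)}{x-\zeta}\,\d\ell(\zeta)=\chi(x)f(x)=f(x).
\]

The operator $S_0$ is the compression to $\F$ of multiplication by $\chi$. Hence $S_0^2\le S_0\le\diag(\lambda_k(R_+))$. By Proposition~\ref{prop:poisson}(i), $\lambda_k(R_+)=\int_0^{R_+}2rp_k(r)\,\d r\le CRp_k(R_+)/s$ for $k\ge k_0$. Part (iii) of the same proposition then gives
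\begin{equation}\label{eq:S0}
\|S_0D^{1/2}\|_4^4\le\sum_kd_k^2\lambda_k(R_+)^2\le C\varepsilon^2R/s .
\end{equation}

\emph{Step 3: a deterministic bound for $S_1$.}
Let $A_\zeta=A_\zeta^{(m+2)}(\xi)$ and $\tau(r)=\max\{1,\min\{s,1/r\}\}$. For $x\in\xi$, let $\bar A_x$ be the average of $A_\zeta$ over $\zeta\in\B(x,2/s)$, and put
\[
\sigma_x=\max_{Z\subset\xi\setminus\{x\},\ |Z|\le m+2}\ \prod_{y\in Z}\tau(|x-y|),\qquad n_x=\sum_{y\in\xi}(1+|x-y|)^{-3}\ge1 .
\]
Take $\zeta\in\Lambda$ and let $x$ be a nearest point of $\xi$. Multiply a function attaining $A_\zeta$ by the factors $(z-y)/(\zeta-y)$, where $y$ runs through the exceptional set $Z$. The product vanishes on all of $\xi$. Each factor has modulus at most $(1+|z-\zeta|)\max\{1,|\zeta-y|^{-1}\}$, and $|\zeta-y|\ge\max\{1/s,|x-y|/2\}$. Hence $\|F_\zeta\|_{\zeta,4}\le Cs\sigma_xA_\zeta$. Since $\|\e_\zeta\|_{\zeta,4}\le C$ and $\|F_\zeta\|_{\zeta,4}\ge\langle F_\zeta,\e_\zeta\rangle=1$, inequality \eqref{eq:holes} with $l=1$ gives
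\begin{equation}\label{eq:G}
\|G_\zeta\|_{\zeta,4}\le Cs\,\sigma_xA_\zeta .
\end{equation}
The Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:GG}
|\langle G_\zeta,G_{\zeta'}\rangle|\le\|G_\zeta\|_{\zeta,4}\|G_{\zeta'}\|_{\zeta',4}\,(1+|\zeta-\zeta'|)^{-4}.
\end{equation}

Now $\|S_1D^{1/2}\|_4^4=\Tr(S_1DS_1^*S_1DS_1^*)$ is at most
\[
s^4\int_{\Lambda^4}\big|\langle D\e_{\zeta_1},\e_{\zeta_2}\rangle\langle G_{\zeta_2},G_{\zeta_3}\rangle\langle D\e_{\zeta_3},\e_{\zeta_4}\rangle\langle G_{\zeta_4},G_{\zeta_1}\rangle\big|\prod_i\d\ell(\zeta_i).
\]
Split this integral according to the nearest points $x_i\in\xi$ of the $\zeta_i$, and use Proposition~\ref{prop:kernel}, \eqref{eq:G} and \eqref{eq:GG}. Replacing $\zeta_i$ by $x_i$ in the weights changes them by bounded factors. With $b_x=g(x)\sigma_x\bar A_x$, we obtain
\[
\|S_1D^{1/2}\|_4^4\le C\varepsilon^2\sum_{x_1,\dots,x_4\in\xi}\frac{b_{x_1}b_{x_2}b_{x_3}b_{x_4}\,\omega(x_1-x_2)\,\omega(x_3-x_4)}{(1+|x_2-x_3|)^4(1+|x_4-x_1|)^4}.
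\]
We have $4b_{x_1}b_{x_2}b_{x_3}b_{x_4}\le(b_{x_1}^2+b_{x_4}^2)(b_{x_2}^2+b_{x_3}^2)$. Also, for $i\in\{1,4\}$ and $j\in\{2,3\}$,
\[
\omega(x_1-x_2)\,\omega(x_3-x_4)\le\omega(x_i-x_j)^2(1+|x_2-x_3|)(1+|x_4-x_1|).
\]
The last sum is therefore at most $\sum_{x,x'}\omega(x-x')^2b_x^2n_xb_{x'}^2n_{x'}$. The terms with $|x-x'|\le2$ contribute at most $27\sum_xb_x^4n_x^3$. Setting $U_x=\bar A_xn_x$, we arrive at
\begin{equation}\label{eq:S1}
\|S_1D^{1/2}\|_4^4\le C\varepsilon^2(\Sigma_1+\Sigma_2),
\end{equation}
where
\[
\Sigma_1=\sum_{x\in\xi}\big(g(x)\sigma_xU_x\big)^4,\qquad
\Sigma_2=\sum_{\substack{x,x'\in\xi\\|x-x'|>2}}\big(\omega(x-x')g(x)g(x')\sigma_x\sigma_{x'}U_xU_{x'}\big)^2 .
\]

\emph{Step 4: expectations.}
By Proposition~\ref{prop:known}(ii), a Palm configuration at one or two points is contained in the union of these points and a configuration $\xi'\sim\mu_R$. In this coupling $A_\zeta\le A^{(m)}_\zeta(\xi')$. Moreover $n_x$ has bounded moments of every order, as one sees by summing over unit squares. Proposition~\ref{prop:peak}, with the inequalities of Jensen and Cauchy--Schwarz, thus gives
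\begin{equation}\label{eq:U}
\E^xU_x^{20}+\E^{x,y}U_x^{20}\le C(1+R-|x|)^C,\qquad x\ne y\in\B_R .
\end{equation}
These polynomial factors are absorbed by $g$, since $(1+R-|x|)^Cg(x)$ is bounded on $\B_R$. We also have
\begin{equation}\label{eq:g}
\int_{\B_R}g\,\d\ell\le\frac{CR}s,\qquad\int_{\B_R}\omega(x-x')^2g(x')\,\d\ell(x')\le C .
\end{equation}
The second bound holds because the integral of $\omega(x-\cdot)^2$ along any centred circle is at most $Cs$.

We start with $\Sigma_2$. Bound $\sigma_x^3$ by the sum of $\prod_{y\in Z}|x-y|^{-3}$ over the sets $Z\subset(\xi\setminus\{x\})\cap\B(x,1)$ with at most $m+2$ elements. For $y_i\in\B(x,1)$ and $j\le m+2$, \eqref{eq:vandermonde} gives $\rho_{j+1}(x,y_1,\dots,y_j)\le C\prod_i|x-y_i|^2$. For $|x-x'|>2$, Fischer's inequality then yields
\[
\rho_2(x,x')\,\E^{x,x'}[\sigma_x^3\sigma_{x'}^3]\le C\Big(\sum_{j=0}^{m+2}\Big(\int_{\B_1}\frac{\d\ell(y)}{|y|}\Big)^j\Big)^2\le C .
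\]
Apply Campbell's formula, and H\"older's inequality with exponents $3/2,6,6$ for the measure $\rho_2(x,x')\PP^{x,x'}$. By \eqref{eq:U} and \eqref{eq:g},
\[
\E\Sigma_2\le C\iint_{\B_R^2}\omega(x-x')^2g(x)g(x')\,\d\ell(x)\d\ell(x')\le CR/s .
\]

In $\E\Sigma_1$, the points with $\sigma_x=1$ contribute at most $CR/s$, again by \eqref{eq:U} and \eqref{eq:g}. Any other point $x$ has a nearest neighbour $y$ at a distance $r<1$, and $\sigma_x\le\tau(r)\sigma_{x,y}$. Here $\sigma_{x,y}$ is the maximum of $\prod_{u\in Z}|x-u|^{-1}$ over the sets $Z\subset\xi\setminus\{x,y\}$ which have at most $m+2$ elements and lie in the annulus $r\le|x-u|\le1$. In this annulus $|y-u|\le2|x-u|$, so \eqref{eq:vandermonde} gives
\[
\rho_{j+2}(x,y,u_1,\dots,u_j)\le Cr^2\prod_i|x-u_i|^4,\qquad 0\le j\le m+2 .
\]
Bounding the maximum by a sum as before, we get $\rho_2(x,y)\E^{x,y}\sigma_{x,y}^5\le Cr^2$. By H\"older's inequality with exponents $5/4,5$, by \eqref{eq:U}, and since $\rho_2(x,y)\le r^2$,
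\[
\rho_2(x,y)\,\E^{x,y}[\sigma_{x,y}^4U_x^4]\le Cr^2(1+R-|x|)^C .
\]
Campbell's formula now gives
\[
\E\Sigma_1\le\frac{CR}s\Big(1+\int_0^1\tau(r)^4r^3\,\d r\Big)=\frac{CR}s\Big(\frac54+\log s\Big)\le Cv .
\]
Together with \eqref{eq:S0} and \eqref{eq:S1}, this proves the proposition.
\end{proof}

\subsection{Convergence of the truncated processes on a disc}

We can now prove the main result.

\begin{thm}\label{thm:main}
There are absolute constants $s_0,c,C>0$ with the following property. Let $s_0\le s\le N^{1/6}$ and $R=\sqrt N-s$. Let $(\nu,\kappa)$ be either $(\tilde\mu^N_R,1)$ or $(\mu^N_R,2)$, and put
\[
\Delta=N^{1/4}\,\frac{\sqrt{\log s}}{s^{3/2}}\,e^{-\kappa s^2}.
\]
Then
\[
c\min\{1,\Delta\}\le\dTV(\nu,\mu_R)\le\dH(\nu,\mu_R)\le C\min\{1,\Delta\},
\]
and moreover $\dTV(\nu,\mu_R)\ge1-C/\Delta^2$.
\end{thm}

\begin{proof}
Since $\Delta\asymp\varepsilon\sqrt v$, the upper bound follows from Propositions~\ref{prop:hellinger} and~\ref{prop:upper}.

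For the lower bounds, take $\lfloor R\rfloor$ equally spaced points $z_j$ on the circle of radius $R$. The discs $\B(z_j,1)$ are disjoint. Define
\[
I_j=\{x\in\B(z_j,\tfrac12):R-\tfrac1s\le|x|\le R\},\quad I'_j=\{y\in\B(z_j,1):|y|\le R-s^{-1/8}\},
\]
and
\[
\Phi_j=\sum_{x\in\xi\cap I_j}\ \sum_{y\in\xi\cap I'_j}|x-y|^{-2},\qquad\Phi=\sum_j\Phi_j .
\]
We have $\ell(I_j)\asymp1/s$ and $\dist(I_j,I'_j)\ge s^{-1/8}/2$. For $x\in I_j$, the set $I'_j$ contains all points $y$ with $2s^{-1/8}\le|x-y|\le1/2$ such that $y-x$ makes an angle of at most $\pi/4$ with $-x$. Hence
\begin{equation}\label{eq:log}
\int_{I_j}\int_{I'_j}|x-y|^{-2}\,\d\ell(y)\d\ell(x)\asymp\frac{\log s}s .
\end{equation}

We first compare the means of $\Phi$. Let $\mathcal E(z)=\sum_k|a_k||\phi_k(z)|^2$, so that the kernels of $\nu$ and $\mu_R$ differ at $(x,y)$ by at most $\sqrt{\mathcal E(x)\mathcal E(y)}$. For $x\in I_j$ and $y\in I'_j$, Proposition~\ref{prop:poisson} gives $\mathcal E(x)\le C\varepsilon$ and $\mathcal E(y)\le C\varepsilon\exp(-s^{7/8}/3)$. Expanding the $2\times2$ determinant, we find that the second correlation function $\rho_2^\nu$ of $\nu$ satisfies
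\[
\rho^\nu_2(x,y)-\rho_2(x,y)=\frac1{\pi^2}\sum_ka_kp_k(|x|)+O\big(\varepsilon\exp(-s^{7/8}/6)\big).
\]
By Proposition~\ref{prop:poisson}(iii), this has a constant sign, and its modulus is comparable to $\varepsilon$. With \eqref{eq:log} we get
\begin{equation}\label{eq:mean}
|\E_\nu\Phi-\E_{\mu_R}\Phi|\asymp\varepsilon v .
\end{equation}

The following moment bounds hold under both laws. In $\E\Phi_j^2$, the terms where the same pair $(x,y)$ is taken twice contribute at most $C(\log s)/s$, by \eqref{eq:vandermonde} and \eqref{eq:log}. For two different pairs $(x,y)$ and $(x',y')$, the correlation function of the three or four points involved is at most $C|x-y|^2|x'-y'|^2$. These terms thus contribute at most $C/s$. Next, $\Phi_j\le4s^{1/4}|\xi\cap\B(z_j,1)|^2$, so that $\E\Phi_j^4\le Cs$. The $\Phi_j$ are negatively associated by Proposition~\ref{prop:known}(iii). Using \eqref{eq:rosenthal} and $s^3\le2R$, we obtain
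\begin{equation}\label{eq:moments}
\operatorname{Var}\Phi\le Cv,\qquad\E(\Phi-\E\Phi)^4\le C(v^2+Rs)\le Cv^2 .
\end{equation}

Compare $\Phi$ with the midpoint of its two means. Chebyshev's inequality, with \eqref{eq:mean} and \eqref{eq:moments}, gives $\dTV\ge1-C/\Delta^2$. In particular, $\dTV\ge1/2$ when $\Delta$ exceeds some absolute constant $\Delta_0$.

Assume finally that $\Delta\le\Delta_0$, and let $Z=(\Phi-\E_{\mu_R}\Phi)/\sqrt v$. By \eqref{eq:mean} and \eqref{eq:moments}, $\E Z^4\le C$ under both laws. Denoting their densities by $f_0$ and $f_1$, we have
\[
\int Z^2|f_1-f_0|\le\dH\cdot\Big(2\int Z^4(f_0+f_1)\Big)^{1/2}\le C\Delta,
\]
by the upper bound already proved. Therefore
\[
c\Delta^2\le\Big(\int|Z|\,|f_1-f_0|\Big)^2\le2\dTV\int Z^2|f_1-f_0|\le C\Delta\,\dTV,
\]
which gives $\dTV\ge c\Delta$.
\end{proof}

\begin{cor}\label{cor:threshold}
Let $0\le s_N<\sqrt N$ be any sequence and $R=\sqrt N-s_N$. Let $(\nu,\kappa)$ be either $(\tilde\mu^N_R,1)$ or $(\mu^N_R,2)$, and define $x_N$ by
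\[
\kappa s_N^2=\tfrac14\log N-\tfrac34\log\log N+\tfrac12\log\log\log N+x_N .
\]
Then $\dTV(\nu,\mu_R)\to0$ if and only if $x_N\to+\infty$. If $x_N\to-\infty$, then $\dTV(\nu,\mu_R)\to1$.
\end{cor}

\begin{proof}
If $x_N=x$ is constant, then \eqref{eq:range} holds for large $N$, and $\Delta\to2\kappa^{3/4}e^{-x}$. The distance is nondecreasing in $R$, because restriction cannot increase it. All the claims follow from Theorem~\ref{thm:main} by comparison with constant sequences.
\end{proof}

\begin{rem}
Let $s^2\sim\gamma\log N$ with $\gamma>0$. By Proposition~\ref{prop:poisson}(iii), the $\ell^1$ distance $\sum_k|a_k|\lambda_k$ between the spectra is at least $c\varepsilon R/s$, so it diverges when $\gamma<1/(2\kappa)$. For $\kappa=2$ it equals $\sum_{k\ge N}\lambda_k$. The two Bernoulli sequences are then asymptotically singular for $\gamma<1/4$, whereas $\dTV\to0$ for $\gamma>1/8$. For $\kappa=1$, there are about $\sqrt N$ indices with $|\sqrt k-R-2s/3|\le1$. The moderate deviations of the Poisson law give $a_k^2\lambda_k=e^{-(4/3+o(1))s^2}$ for these indices. The Bernoulli sequences are thus asymptotically singular for $\gamma<3/8$, whereas $\dTV\to0$ for $\gamma>1/4$.
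\end{rem}

On small windows, on the other hand, the coupling of the Bernoulli variables used in \cite{DM} is asymptotically optimal. We now drop assumption \eqref{eq:range}. For fixed $R$, the next statement gives the exact total variation rate in the convergence theorem of \cite{DFV}.

\begin{prop}\label{prop:small}
If $R=R_N$ is bounded away from $0$ and $R=o(\sqrt N)$, then as $N\to\infty$,
\[
\dTV(\tilde\mu^N_R,\mu_R)\sim\mathcal M(R):=\frac{\sqrt R}{2\sqrt\pi\,N^{3/4}}\,e^{-(\sqrt N-R)^2}.
\]
\end{prop}

\begin{proof}
Let $r\le R$ be bounded away from $0$. With the notation of \eqref{eq:tilt}, which is an identity for all $r>0$,
\[
\sum_kq_k\lambda_k(r)=e^{-(\sqrt N-r)^2}\sum_{n\ge1}n\theta^n\sum_j\tilde p_j\tilde p_{j+n}\sim\mathcal M(r).
\]
Indeed $\theta\to0$, the inner sum is at most $C(r\sqrt N)^{-1/2}$, and for $n=1$ it is equivalent to $(4\pi r\sqrt N)^{-1/2}$ by the local limit theorem. Since $\lambda_k\le R^{2k+2}/(k+1)!$, we have $\sum_{k\ge N/2}\lambda_k=o(e^{-2N})=o(\mathcal M(R))$. Also $a_k\sim q_k$ uniformly in $k<N/2$. Coupling the Bernoulli variables in Proposition~\ref{prop:known}(i) thus gives $\dTV\le\sum_k|a_k|\lambda_k\sim\mathcal M(R)$.

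Conversely, fix a small $\delta>0$, let $r^2=R^2-\delta$ and put $u_k=\lambda_k(R)-\lambda_k(r)$, so that $\sum_ku_k=\delta$. The probabilities that $\B_R\setminus\B_r$ contains no point differ by
\[
\prod_k(1-u_k)-\prod_k\big(1-(1+a_k)u_k\big)=\sum_ka_ku_k\prod_{j<k}\big(1-(1+a_j)u_j\big)\prod_{j>k}(1-u_j).
\]
On the right, the coefficient of $a_ku_k$ lies in $[1-2\delta,1]$. Moreover $\mathcal M(r)/\mathcal M(R)\le e^{-\delta(\sqrt N-R)/R}\to0$. The difference is therefore at least $(1-2\delta-o(1))\mathcal M(R)$, and we let $\delta\to0$.
\end{proof}

For simulation, suppose that a tolerance in $(0,1)$ is fixed and that $R\to\infty$. By Corollary~\ref{cor:threshold}, the smallest $N\ge R^2$ for which the sample is within this total variation distance of the Ginibre process on $\B_R$ is
\[
N=R^2+(1+o(1))\,R\sqrt{\tfrac2\kappa\log R}.
\]
Conditioning the points to stay in $\B_{\sqrt N}$ thus multiplies the number of extra points needed by a factor which tends to $\sqrt2$.

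\end{document}
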